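\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm, booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{A Short Proof of Identification and Efficiency for \\ Vaccine Effects in the Naturally Infected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vaccine can improve an outcome that follows infection by preventing the infection altogether. Codi et al.\ (2026) capture this benefit through effects in the \emph{Naturally Infected}. Their main result identifies counterfactual means in this group by three functionals and gives the efficient influence function of each. We give a simpler, self-contained proof. The three functionals are cases of one: a population mean with the contribution of the Immune subtracted. It has an estimating function that is unbiased when either its regressions or its weights are correct. Taking the regressions from one distribution and the weights from another gives an exact formula for the change in the functional. The influence function follows without differentiating a nuisance parameter or bounding a remainder. The proof allows unbounded outcomes, arbitrary covariates, and equality in the monotonicity constraint. We also recover the bounds, the exposure representation, and the large-sample theory, correcting the conditions for robustness.
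\end{abstract}

\section{Introduction}

Much of the harm done by an infection comes from what follows it, such as hospital admission or antibiotic use. Vaccine trials often record these outcomes. Comparing them among infected participants is misleading, however, since vaccination changes who becomes infected.

Principal stratification avoids this problem. \citet{hudgens2006} studied the \emph{Doomed}, who become infected in either arm. \citet{codi2026} added the \emph{Protected}, whose infection the vaccine prevents, and called the union the \emph{Naturally Infected}. They identify the mean outcome of this group under placebo, and under vaccine given either an exclusion restriction or partial principal ignorability (their Theorems 1, 4 and 5). They then find the three efficient influence functions (their Theorems 6--8). They single out no theorem, and we regard this identification and efficiency statement as the main one. So that nothing depends on the choice, we prove all eleven theorems of their main text.

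Most of the work lies in the efficiency theory. The original argument treats the functionals in turn, using differentiation rules for conditional means, covariate distributions and ratios. It analyzes the estimators through three further expansions, one with a ten-term remainder.

Here we use one functional and one algebraic identity, Lemma \ref{lem:key}, whose proof is a single conditional expectation. Applied at two distributions, the identity gives the pathwise derivative. Applied at fitted values, it gives asymptotic normality and robustness. Efficiency under monotonicity follows by writing each bounded score as a difference of two scores that preserve monotonicity.

\section{Background}

A participant contributes $O=(X,Z,S,Y)\sim P$, consisting of baseline covariates, a binary vaccine assignment, a binary infection indicator, and a real outcome. We keep the assumption numbers of \citet{codi2026}. Their \textbf{Assumptions 1--2}, no interference and consistency, provide potential outcomes with $S=S(Z)$ and $Y=Y(Z)$. We take $Y(0)$ and $Y(1)$ to be integrable, so that the means under discussion exist.
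\addtocounter{assump}{2}

\begin{assump}
\emph{Monotonicity.} $S(1)\le S(0)$.
\end{assump}

The Doomed, Protected and Immune strata therefore have indicators $S(1)$, $S(0)-S(1)$ and $1-S(0)$. Effects in the Naturally Infected are contrasts of $\E\{Y(z)\mid S(0)=1\}$ for $z=0,1$. Supplement \ref{sec:lit} discusses earlier proofs and the origin of the ideas we use.

\section{Identification of effects in the Naturally Infected}

Suppressing the argument $X$, write
\begin{gather*}
\pi_z=P(Z=z\mid X),\qquad \rho_z=P(S=1\mid Z=z,X),\qquad \bar\rho_z=\E(\rho_z),\\
\mu_{zs}=\E(Y\mid Z=z,S=s,X),\qquad \mu_{z\cdot}=\E(Y\mid Z=z,X)=\rho_z\mu_{z1}+(1-\rho_z)\mu_{z0}.
\end{gather*}

\begin{assump}
\emph{Randomization.} $\{Y(z),S(z)\}\perp Z\mid X$ for $z=0,1$.
\end{assump}

\begin{assump}
\emph{Positivity.} Almost surely, $\pi_0,\pi_1,\rho_0,\rho_1\in(0,1)$.
\end{assump}

Together with consistency, these give, for integrable $f\{S(z),Y(z)\}$,
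\begin{equation}
\E[f\{S(z),Y(z)\}\mid X]=\E\{f(S,Y)\mid Z=z,X\}. \label{eq:g}
\end{equation}
The observed-data model $\mathcal M$ consists of the distributions with positivity, with $\rho_1\le\rho_0$ almost surely, and with $M_z=\E\{\E(|Y|\mid Z=z,X)\}$ finite for $z=0,1$.

\subsection{Partial identification and bounds}

Let $\theta$ be the mean of $Y(1)$ in the Protected, and let $q=(\bar\rho_0-\bar\rho_1)/(1-\bar\rho_1)$. Let $Y_\ell$ and $Y_u$ be the $q$ and $1-q$ quantiles of $Y$ given $Z=1,S=0$. Write $\bar\mu_{10,\ell}$ and $\bar\mu_{10,u}$ for the means of that distribution below $Y_\ell$ and above $Y_u$, and put $\bar\mu_{11}=\E(Y\mid Z=1,S=1)$. If $q=0$, statements about $\theta$ and terms with weight zero are omitted.

\begin{thm}[Codi et al., Theorems 2 and 3]\label{thm:bounds}
Under Assumptions 1--5, the Doomed, Protected and Immune have probabilities $\bar\rho_1$, $\bar\rho_0-\bar\rho_1$ and $1-\bar\rho_0$. Hence $P\{S(1)=1\mid S(0)=1\}=\bar\rho_1/\bar\rho_0$. The mean of $Y(1)$ in the Doomed is $\E(\rho_1\mu_{11})/\bar\rho_1$. If also $Z\perp X$ and $Y$ is continuously distributed given $Z=1,S=0$, then $\bar\mu_{10,\ell}\le\theta\le\bar\mu_{10,u}$ and
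\[
\frac{\bar\rho_1\bar\mu_{11}+(\bar\rho_0-\bar\rho_1)\bar\mu_{10,\ell}}{\bar\rho_0}
\le \E\{Y(1)\mid S(0)=1\}\le
\frac{\bar\rho_1\bar\mu_{11}+(\bar\rho_0-\bar\rho_1)\bar\mu_{10,u}}{\bar\rho_0}.
\]
\end{thm}

The proof, in Supplement \ref{sec:pf_bounds}, is the classical trimming argument.

\subsection{Identification using an exclusion restriction or partial principal ignorability}

Either of two further assumptions yields point identification.

\begin{assump}
\emph{Exclusion restriction.} $\E\{Y(1)-Y(0)\mid S(0)=0\}=0$.
\end{assump}

\begin{assump}
\emph{Partial principal ignorability.} $\E\{Y(1)\mid S(0),S(1)=0,X\}=\E\{Y(1)\mid S(1)=0,X\}$.
\end{assump}

Both can be read as statements about the Immune. The first learns their mean under vaccine from uninfected placebo recipients, and the second from uninfected vaccinees. As the Naturally Infected are the complement of the Immune, we define
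\begin{equation}
\psi_{ab}=\frac{\E\{\mu_{a\cdot}-(1-\rho_0)\mu_{b0}\}}{\bar\rho_0}. \label{eq:psi}
\end{equation}
Here $a$ is the arm of interest and $b$ is the arm that supplies the Immune mean. Expanding $\mu_{a\cdot}$ when $a=b$ shows that the three functionals of \citet{codi2026} are
\[
\psi_0=\psi_{00}=\frac{\E(\rho_0\mu_{01})}{\bar\rho_0},\qquad
\psi_{1,\mathrm{ER}}=\psi_{10},\qquad
\psi_{1,\mathrm{PI}}=\psi_{11}=\frac{\E\{\rho_1\mu_{11}+(\rho_0-\rho_1)\mu_{10}\}}{\bar\rho_0}.
\]

\begin{thm}[Codi et al., Theorems 1, 4 and 5]\label{thm:id}
Let Assumptions 1, 2, 4 and 5 hold.
\begin{enumerate}
\item[(i)] $\E\{Y(0)\mid S(0)=1\}=\psi_0$.
\item[(ii)] With Assumptions 3 and 6, $\E\{Y(1)\mid S(0)=1\}=\psi_{1,\mathrm{ER}}$ and
\[
\theta=\E\{(1-\rho_1)\mu_{10}-(1-\rho_0)\mu_{00}\}/(\bar\rho_0-\bar\rho_1).
\]
\item[(iii)] With Assumptions 3 and 7, $\E\{Y(1)\mid S(0)=1\}=\psi_{1,\mathrm{PI}}$, and the mean of $Y(1)$ in the Protected given $X$ is $\mu_{10}$.
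\end{enumerate}
\end{thm}

The three parts are proved together in Supplement \ref{sec:pf_id}.

\section{Estimation}

\subsection{One estimating function}

Fix $(a,b)$, and write $\psi=\psi_{ab}$ and $Pf=\int f\,dP$. Define three \emph{regressions} and three \emph{weights},
\[
r=(\mu,\rho,m)=(\mu_{a\cdot},\,\rho_0,\,\mu_{b0}),\qquad
w=(\alpha,\beta,\gamma)=\left(\frac1{\pi_a},\ \frac1{\pi_0},\ \frac{1-\rho_0}{\pi_b(1-\rho_b)}\right).
\]
With $g=\mu-(1-\rho)m$, the target $\psi$ is the root in $c$ of $P(g-c\rho)=0$. We add one weighted residual for each regression. For a number $c$ and arbitrary triples $r'$ and $w'$ of functions of $X$, put
\begin{equation}
\begin{aligned}
U(c;r',w')={}&\mu'-m'+(m'-c)\rho'+\alpha' I(Z=a)(Y-\mu')\\
&+\beta'(1-Z)(m'-c)(S-\rho')-\gamma' I(Z=b)(1-S)(Y-m').
\end{aligned}\label{eq:U}
\end{equation}
The two triples need not come from the same distribution. In particular, $\gamma'$ is not tied to $\rho'$.

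\begin{lemma}\label{lem:key}
If $P\in\mathcal M$ and $U(c;r',w')$ is $P$-integrable, then
\[
P\,U(c;r',w')=\bar\rho_0(\psi-c)+PR,
\]
where
\begin{equation}
R=\pi_a(\alpha'-\alpha)(\mu-\mu')+\pi_0(\beta'-\beta)(m'-c)(\rho-\rho')-\pi_b(1-\rho_b)(\gamma'-\gamma)(m-m'). \label{eq:R}
\end{equation}
In particular, $R=0$ if $r'=r$ or $w'=w$.
\end{lemma}

Supplement \ref{sec:pf_key} contains the calculation.

\subsection{Efficiency theory}

As usual, we use submodels $\{P_t:0\le t<\varepsilon\}\subset\mathcal M$ with $dP_t/dP=1+th_t$, where the $h_t$ are uniformly bounded and converge almost surely to a score $h$. Submodels that are only differentiable in quadratic mean are treated after the proof. A \emph{gradient} is a function $\Phi\in L_0^2(P)$ with $\{\psi(P_t)-\psi(P)\}/t\to P(\Phi h)$ along every submodel. The \emph{efficient influence function} (EIF) is the gradient in the closed linear span of the scores. As in \citet[Supplement K.6]{codi2026}, the scores may form a cone, because $\mathcal M$ is defined by an inequality.

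\begin{thm}[Codi et al., Theorems 6--8]\label{thm:eif}
The function $\Phi=U(\psi;r,w)/\bar\rho_0$ is the EIF of $\psi$ in $\mathcal M$ at every $P\in\mathcal M$ where it has finite variance. With $g$ and $\psi$ taken from the case at hand,
\begin{align*}
\bar\rho_0\Phi_0&=\frac{1-Z}{\pi_0}\{S(Y-\mu_{01})+(\mu_{01}-\psi)(S-\rho_0)\}+g-\psi\rho_0,\\
\bar\rho_0\Phi_{1,\mathrm{ER}}&=\frac{Z}{\pi_1}(Y-\mu_{1\cdot})+\frac{1-Z}{\pi_0}\{(\mu_{00}-\psi)(S-\rho_0)-(1-S)(Y-\mu_{00})\}+g-\psi\rho_0,\\
\bar\rho_0\Phi_{1,\mathrm{PI}}&=\frac{Z}{\pi_1}\Big\{S(Y-\mu_{11})+\frac{\rho_0-\rho_1}{1-\rho_1}(1-S)(Y-\mu_{10})+(\mu_{11}-\mu_{10})(S-\rho_1)\Big\}\\
&\qquad+\frac{1-Z}{\pi_0}(\mu_{10}-\psi)(S-\rho_0)+g-\psi\rho_0.
\end{align*}
\end{thm}

These are the original formulas, in which $(g-\psi\rho_0)/\bar\rho_0$ is written as $-\psi(\rho_0-\bar\rho_0)/\bar\rho_0+\tilde\psi-\psi$ with $\tilde\psi=g/\bar\rho_0$.

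The idea of the proof (Supplement \ref{sec:pf_eif}) is to build $U$ from the regressions of $P$ and the weights of a second distribution $Q$. Then $R$ vanishes under \emph{both} distributions, and Lemma \ref{lem:key} gives
\begin{equation}
\bar\rho_0(Q)\{\psi(Q)-\psi(P)\}=(Q-P)\,U\{\psi(P);r_P,w_Q\}. \label{eq:secant}
\end{equation}
To pass to a derivative we need only continuity of the weights.

\subsection{One-step estimators}

Let $P_n$ be the empirical distribution of $n$ independent observations. Form $r_n$, $w_n$ and $g_n$ from fitted nuisance parameters. For $\psi_{1,\mathrm{ER}}$, fit $\mu_{1\cdot}$ directly. For $\psi_{1,\mathrm{PI}}$, take $\mu_n=\rho_{1,n}\mu_{11,n}+(1-\rho_{1,n})\mu_{10,n}$. For $\psi_0$, replace $Y$ by $SY$, which changes neither $\psi_0$ nor $\Phi_0$, and take $m_n=m=0$ and $\mu_n=\rho_{0,n}\mu_{01,n}$. The estimators of \citet{codi2026} are then
\[
\bar\rho_{0,n}=P_n\rho_{0,n},\qquad \psi_n=\frac{P_ng_n}{\bar\rho_{0,n}},\qquad
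\Phi_n=\frac{U(\psi_n;r_n,w_n)}{\bar\rho_{0,n}},\qquad \psi_n^+=\psi_n+P_n\Phi_n.
\]
Errors and consistency of fitted functions are measured in the $L^2(P)$ norm $\|\cdot\|$. Boundedness and class membership need hold only with probability tending to one.

\begin{thm}\label{thm:onestep}
Suppose that the true regressions are square integrable, and that the fitted nuisance parameters, $w_n$ and $1/\bar\rho_{0,n}$ are bounded by a constant.
\begin{enumerate}
\item[(i)] Suppose every fit has error $o_P(n^{-1/4})$, $\Phi\in L^2(P)$, $\|\Phi_n-\Phi\|=o_P(1)$, and $\Phi_n,g_n,\rho_{0,n}$ lie in a fixed Donsker class. Then $\psi_n^+-\psi=P_n\Phi+o_P(n^{-1/2})$, so $n^{1/2}(\psi_n^+-\psi)$ converges in distribution to $N(0,P\Phi^2)$.
\item[(ii)] Suppose $\bar\rho_{0,n}$ is consistent, or is replaced by a consistent estimator, and $\Phi_n$ lies in a fixed Glivenko--Cantelli class. Then $\psi_n^+$ is consistent if, in each of the pairs $(\alpha,\mu)$, $(\beta,\rho)$ and $(\gamma,m)$, at least one member is built from consistent fits (Table \ref{tab:robust}).
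\end{enumerate}
\end{thm}

\begin{table}[ht]
\centering
\caption{Consistent fits that suffice in Theorem \ref{thm:onestep}(ii). Every condition in a row must hold.}
\label{tab:robust}
\begin{tabular}{llll}
\toprule
Target & $(\alpha,\mu)$ & $(\beta,\rho)$ & $(\gamma,m)$\\
\midrule
$\psi_0$ & $\pi_0$ or $(\rho_0,\mu_{01})$ & $\pi_0$ or $\rho_0$ & no condition\\
$\psi_{1,\mathrm{ER}}$ & $\pi_1$ or $\mu_{1\cdot}$ & $\pi_0$ or $\rho_0$ & $\pi_0$ or $\mu_{00}$\\
$\psi_{1,\mathrm{PI}}$ & $\pi_1$ or $(\rho_1,\mu_{11},\mu_{10})$ & $\pi_0$ or $\rho_0$ & $(\pi_1,\rho_0,\rho_1)$ or $\mu_{10}$\\
\bottomrule
\end{tabular}
\end{table}

The proof is in Supplement \ref{sec:pf_onestep}. \citet{codi2026} discuss these properties outside their numbered theorems and leave some regularity conditions implicit. We include $g_n$ and $\rho_{0,n}$ in the Donsker condition because their sample means enter the remainder.

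Part (ii) corrects their robustness claims in two respects. First, consistency of $\bar\rho_{0,n}$ cannot be dropped; Supplement \ref{sec:examples} gives a counterexample and a remedy. Second, their Table S10 omits $\mu_{00}$, which the last product in \eqref{eq:R} shows to matter when $\pi_0$ is fitted inconsistently. Given a consistent denominator, the last row of Table \ref{tab:robust} includes all six combinations in their Table S11. It also shows that a consistent fit of $\mu_{10}$ suffices when the randomization probabilities are known.

\section{A single-world exposure representation}

Let $E$ be a binary, possibly unmeasured, indicator of exposure to an infectious dose. The remaining assumptions of \citet{codi2026} are as follows.

\begin{assump}
$S=E$ almost surely on $\{Z=0\}$.
\end{assump}
\begin{assump}
$E(0)=E(1)=E$ and $E\perp Z\mid X$.
\end{assump}
\begin{assump}
$\E\{\E(Y\mid Z=z,E=0,X)\mid E=0\}$ is the same for $z=0$ and $z=1$.
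\end{assump}
\begin{assump}
$S\le E$ almost surely on $\{Z=1\}$.
\end{assump}
\begin{assump}
$\E(Y\mid Z=1,E,S,X)=\E(Y\mid Z=1,S,X)$.
\end{assump}

We read Assumptions 4 and 9 jointly, so that
\begin{equation}
\{Y(z),E\}\perp Z\mid X. \label{eq:joint}
\end{equation}
Physical randomization guarantees this when vaccination does not affect exposure. The original proofs use the same reading when they add $Z=z$ to the conditioning set of $\E\{Y(z)\mid E,X\}$. Separate independence statements would not be enough (Supplement \ref{sec:examples}).

\begin{thm}[Codi et al., Theorems 9--11]\label{thm:exposure}
Under Assumptions 1--5, 8 and 9, read as above, $\E\{Y(0)\mid E=1\}=\psi_0$. Moreover, $\E\{Y(1)\mid E=1\}$ equals $\psi_{1,\mathrm{ER}}$ under Assumption 10, and equals $\psi_{1,\mathrm{PI}}$ under Assumptions 11 and 12.
\end{thm}

The proof subtracts the unexposed in place of the Immune (Supplement \ref{sec:pf_exposure}).

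\section{Discussion}

Splitting the Naturally Infected into the Doomed and the Protected makes the two identification strategies look unrelated. In \eqref{eq:psi} they differ by one index, so each argument is needed only once. The larger saving comes from \eqref{eq:secant}. The identity needed to analyze the estimators already determines the pathwise derivative, and no separate derivation of the EIF remains to be done.

We claim no new estimands or influence functions, and no simplification of the trimming argument. We have not treated the supplementary theorems of \citet{codi2026}, which concern sensitivity analysis, effects in the Doomed, and the smaller model where Assumptions 6 and 7 both hold.

\appendix
\section*{Supplemental Material}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Relationship to existing literature}\label{sec:lit}

Theorems \ref{thm:bounds}--\ref{thm:eif} and \ref{thm:exposure}, and the estimators in Theorem \ref{thm:onestep}, are due to \citet{codi2026}. Subtracting an unaffected stratum is familiar from noncompliance \citep{bloom1984,angrist1996}, and Codi et al.\ use it under the exclusion restriction. We use it for all three functionals. Trimming bounds appear in \citet{horowitz1995} and \citet{lee2009}; the pointwise inequality in our proof is that of the Neyman--Pearson lemma. \citet{nabi2026} develop related single-world representations for mediation and principal effects.

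The closest earlier efficiency theory is that of \citet{jiang2022}, who obtain EIFs and triply robust estimators for the basic strata under principal ignorability. They derive influence functions for numerators and denominators and then combine them, explicitly setting aside the restrictions implied by monotonicity. The formula for $\Phi_{1,\mathrm{PI}}$ can be assembled from their components, but a proof by that route contains their derivations. \citet{codi2026} state that monotonicity leaves the span of the scores unchanged. Step 2 of Supplement \ref{sec:pf_eif} exhibits the required submodels.

The usual shortcuts find a candidate EIF by point-mass contamination or by differentiation rules for discrete data \citep{hines2022,kennedy2022}. One then justifies the candidate by computing a remainder and showing that it is negligible along submodels. \citet{chen2026} deduce pathwise differentiability from Neyman orthogonality in general. Their hypotheses include differentiable nuisance paths, a Fr\'echet differentiable estimating function, and a Hellinger--Lipschitz target. Our proof requires none of these verifications, since \eqref{eq:secant} is exact.

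The residual terms in \eqref{eq:U} follow augmented inverse probability weighting \citep{robins1994}, and \eqref{eq:R} is a version of the mixed bias property \citep{rotnitzky2021}. The connection between double robustness and influence functions is well established \citep{robins2001,chernozhukov2022}. Identity \eqref{eq:secant} is an immediate consequence of double robustness, and we claim no priority for it as a general principle. Our contribution is the reduction of the present theory to \eqref{eq:psi} and Lemma \ref{lem:key}, together with the explicit treatment of monotonicity.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:bounds}}\label{sec:pf_bounds}

\begin{proof}
By \eqref{eq:g}, $\E\{S(z)\}=\bar\rho_z$ and $\E\{S(1)Y(1)\}=\E(\rho_1\mu_{11})$. The stratum indicators are $S(1)$, $S(0)-S(1)$ and $1-S(0)$, so the first claims follow.

If $Z\perp X$, Assumption 4 gives $\{Y(1),S(1)\}\perp Z$. Thus $Y(1)$ given $S(1)=s$ has the distribution of $Y$ given $Z=1,S=s$. Condition on $S(1)=0$. Both $S(0)$ and $T=I\{Y(1)<Y_\ell\}$ then have mean $q$, and
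\[
\{S(0)-T\}\{Y(1)-Y_\ell\}\ge0
\]
pointwise. Taking expectations gives $q\theta\ge q\bar\mu_{10,\ell}$. Replacing $Y$ by $-Y$ gives $\theta\le\bar\mu_{10,u}$. Finally, $\bar\rho_0\E\{Y(1)\mid S(0)=1\}=\bar\rho_1\bar\mu_{11}+(\bar\rho_0-\bar\rho_1)\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}\label{sec:pf_id}

\begin{proof}
Let $J_a=\E[\{1-S(0)\}Y(a)]$. By \eqref{eq:g},
\[
\bar\rho_0\,\E\{Y(a)\mid S(0)=1\}=\E(\mu_{a\cdot})-J_a,
\]
so we must show that $J_a=\E\{(1-\rho_0)\mu_{b0}\}$. For $(a,b)=(0,0)$, this is \eqref{eq:g}. For $(1,0)$, Assumption 6 says $J_1=J_0$. For $(1,1)$, the event $S(0)=0$ is the Immune stratum and has probability $1-\rho_0$ given $X$. By Assumption 7 and \eqref{eq:g}, the conditional mean of $Y(1)$ there, as in the Protected, is $\E\{Y(1)\mid S(1)=0,X\}=\mu_{10}$.

The formula for $\theta$ in (ii) follows from $(\bar\rho_0-\bar\rho_1)\theta=\E[\{1-S(1)\}Y(1)]-J_1$ and \eqref{eq:g}.
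\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:pf_key}

\begin{proof}
Given $X$, the three residual terms of \eqref{eq:U} have means
\[
\alpha'\pi_a(\mu-\mu'),\qquad \beta'\pi_0(m'-c)(\rho-\rho'),\qquad -\gamma'\pi_b(1-\rho_b)(m-m').
\]
Subtracting $R$ removes the primes from the weights. Hence
\begin{align*}
\E(U\mid X)-R&=\mu'-m'+(m'-c)\rho'+(\mu-\mu')+(m'-c)(\rho-\rho')-(1-\rho)(m-m')\\
&=\mu-(1-\rho)m-c\rho.
\end{align*}
The last expression is integrable because $1-\rho\le1-\rho_b$ and $M_a,M_b<\infty$. Its mean is $\bar\rho_0(\psi-c)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eif}}\label{sec:pf_eif}

\begin{proof}
\emph{Step 1: $\Phi$ is a gradient.} Let a subscript $t$ denote evaluation at $P_t$, and set $U_t=U(\psi;r,w_t)$. Since $dP_t/dP=1+O(t)$ uniformly, Bayes' rule shows that every conditional probability changes by a factor $1+O(t)$, uniformly in $X$. The same is therefore true of each weight and of $\bar\rho_0$.

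The three residual terms of $U_0$ have $L^1(P)$ norms at most $2M_a$, $2M_b+2|\psi|$ and $2M_b$. This uses $1-\rho\le1-\rho_b$ and $\E(|S-\rho|\mid Z=0,X)=2\rho(1-\rho)$. Consequently $U_t\to U_0$, dominated by a function that is integrable under $P$ and $P_t$.

Apply Lemma \ref{lem:key} twice. Under $P$ the regressions are correct, so $PU_t=0$. Under $P_t$ the weights are correct, so $P_tU_t=\bar\rho_{0,t}\{\psi(P_t)-\psi\}$. By dominated convergence,
\begin{equation}
\frac{\psi(P_t)-\psi}{t}=\frac{(P_t-P)U_t}{t\,\bar\rho_{0,t}}=\frac{P(h_tU_t)}{\bar\rho_{0,t}}\longrightarrow P(h\Phi). \label{eq:quotient}
\end{equation}
Also $P\Phi=PU_0/\bar\rho_0=0$.

\emph{Step 2: the scores span a dense subspace of $L_0^2(P)$.} Let $Ph=0$ and $|h|\le K$, and put
\[
k=2K\{I(S\ne Z)-P(S\ne Z)\}.
\]
For $f=k$ and for $f=k+h$, every value of $f$ on $\{S\ne Z\}$ is at least every value on $\{S=Z\}$. For small $t\ge0$, reweighting $P$ by $1+tf$ multiplies the conditional odds of infection in arm $z$ by
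\[
\frac{\E(1+tf\mid Z=z,S=1,X)}{\E(1+tf\mid Z=z,S=0,X)}.
\]
This is at least one for $z=0$ and at most one for $z=1$, so $\rho_{1,t}\le\rho_1\le\rho_0\le\rho_{0,t}$. Positivity and integrability persist because $1+tf$ is bounded away from zero and infinity. Thus $k$ and $k+h$ are scores in $\mathcal M$, and $h$ is their difference. Bounded mean-zero functions are dense in $L_0^2(P)$, so $\Phi$ is the EIF.

\emph{Step 3: the three formulas.} For $(a,b)=(1,0)$ we have $\gamma=1/\pi_0$, and \eqref{eq:U} is already the displayed formula. For $a=b$, substitute
\[
Y-\mu_{a\cdot}=S(Y-\mu_{a1})+(1-S)(Y-\mu_{a0})+(\mu_{a1}-\mu_{a0})(S-\rho_a).
\]
The coefficient of $I(Z=a)(1-S)(Y-\mu_{a0})$ becomes $\alpha-\gamma=(\rho_0-\rho_a)/\{\pi_a(1-\rho_a)\}$. For $a=1$ this gives $\Phi_{1,\mathrm{PI}}$. For $a=0$ the coefficient is zero, and adding the two terms in $S-\rho_0$ gives $\Phi_0$.
\end{proof}

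\noindent\emph{Other regular submodels.} The derivative formula also holds for any submodel of $\mathcal M$ whose densities satisfy $(\sqrt{p_t}-\sqrt p)/t\to h\sqrt p/2$ in $L^2$, provided $(P+P_t)U_t^2$ stays bounded. A moment restriction of this kind is needed even to differentiate the mean of an unbounded variable. The first equality in \eqref{eq:quotient} is unchanged, and Cauchy--Schwarz gives
\[
\frac{(P_t-P)U_t}{t}=\int\frac{\sqrt{p_t}-\sqrt p}{t}\,U_t(\sqrt{p_t}+\sqrt p)=P(hV_t)+o(1),\qquad
V_t=\tfrac12U_t\big(1+\sqrt{p_t/p}\,\big).
\]
Since $P_t\to P$ in total variation, $p_t/p\to1$ and the conditional probabilities of $(Z,S)$ given $X$ converge, both in $P$-probability. Hence $\bar\rho_{0,t}\to\bar\rho_0$, and $V_t\to U_0$ in probability. Being bounded in $L^2(P)$, the $V_t$ also converge weakly to $U_0$. The limit in \eqref{eq:quotient} is again $P(h\Phi)$.

\subsection{Proof of Theorem \ref{thm:onestep}}\label{sec:pf_onestep}

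\begin{proof}
Let $R_n$ be \eqref{eq:R} at $(\psi_n,r_n,w_n)$. For any positive $\bar\rho_{0,n}$, Lemma \ref{lem:key} gives
\begin{equation}
\psi_n^+-\psi=(P_n-P)\Phi_n+\frac{PR_n+(\bar\rho_{0,n}-\bar\rho_0)(\psi_n-\psi)}{\bar\rho_{0,n}}. \label{eq:expansion}
\end{equation}
The weight errors in $R_n$ are
\begin{gather*}
\pi_a(\alpha_n-\alpha)=\alpha_n(\pi_a-\pi_{a,n}),\qquad \pi_0(\beta_n-\beta)=\beta_n(\pi_0-\pi_{0,n}),\\
\pi_b(1-\rho_b)(\gamma_n-\gamma)=\gamma_n\{\pi_b(1-\rho_b)-\pi_{b,n}(1-\rho_{b,n})\}+\rho_0-\rho_{0,n}.
\end{gather*}
When $b=0$, the third is $1-\rho_0$ times the second. Expand differences of products as $uv-u_nv_n=u(v-v_n)+(u-u_n)v_n$, with $u$ a probability. Each weight error, each component of $r_n-r$, and $g_n-g$ is then bounded by a constant times the sum of the absolute errors of the fits from which it is built. Also, $m_n-\psi_n$ is bounded.

For (i), Cauchy--Schwarz gives $PR_n=o_P(n^{-1/2})$. By the Donsker condition, $(P_n-P)g_n$ and $(P_n-P)\rho_{0,n}$ are $O_P(n^{-1/2})$. Hence $\bar\rho_{0,n}-\bar\rho_0$ and $\psi_n-\psi$ are $o_P(n^{-1/4})$, and the fraction in \eqref{eq:expansion} is $o_P(n^{-1/2})$. Now use \citet[Lemma 19.24]{vdv1998}: if $f_n$ lies in a fixed Donsker class and $\|f_n-f\|=o_P(1)$ for some $f\in L^2(P)$, then $(P_n-P)(f_n-f)=o_P(n^{-1/2})$. This gives $(P_n-P)\Phi_n=P_n\Phi+o_P(n^{-1/2})$, and the central limit theorem applies.

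For (ii), each product in $R_n$ has one error factor tending to zero in $L^2(P)$ and the other bounded in $L^2(P)$. Thus $PR_n=o_P(1)$. The other terms in \eqref{eq:expansion} vanish by the Glivenko--Cantelli condition, the consistency of $\bar\rho_{0,n}$, and the boundedness of $\psi_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exposure}}\label{sec:pf_exposure}

\begin{proof}
Assumptions 8 and 9 give $P(E=1\mid Z,X)=\rho_0$. Put $\nu_a=\E(Y\mid Z=a,E=0,X)$. By \eqref{eq:g} and \eqref{eq:joint},
\[
\bar\rho_0\,\E\{Y(a)\mid E=1\}=\E\{Y(a)\}-\E\{(1-E)Y(a)\}=\E\{\mu_{a\cdot}-(1-\rho_0)\nu_a\}.
\]
Assumption 8 gives $\nu_0=\mu_{00}$. Assumption 10, multiplied by $P(E=0)$, gives $\E\{(1-\rho_0)\nu_1\}=\E\{(1-\rho_0)\nu_0\}$. Assumptions 11 and 12 give, in turn, $\nu_1=\E(Y\mid Z=1,E=0,S=0,X)=\mu_{10}$. Comparison with \eqref{eq:psi} proves the three claims.
\end{proof}

\section{Two conditions that cannot be dropped}\label{sec:examples}

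\subsection{A consistent denominator}

Take no covariates, $Y\equiv1$, and $\pi_0=\rho_0=\rho_1=1/2$, so that $\psi_0=1$. Use the true $\pi_0$, but let $\rho_{0,n}=1/4$ and $\mu_{01,n}=0$. Then $\psi_n=0$ and
\[
\psi_n^+=8P_n\{(1-Z)S\}\longrightarrow2.
\]
Knowing $\pi_0$ therefore does not by itself make the one-step estimator consistent. The cause is the last product in \eqref{eq:expansion}.

A remedy, used by \citet{jiang2022}, is the denominator $P_n\{\rho_{0,n}+\beta_n(1-Z)(S-\rho_{0,n})\}$. Its summand has $P$-mean $\bar\rho_0+P\{\beta_n(\pi_0-\pi_{0,n})(\rho_0-\rho_{0,n})\}$. If the summand lies in a fixed Glivenko--Cantelli class, this denominator is consistent whenever $\pi_{0,n}$ or $\rho_{0,n}$ is. Every row of Table \ref{tab:robust} already requires one of the two.

\subsection{Joint randomization of exposure and outcomes}

Take no covariates, and let $Z,A,B,D$ be independent Bernoulli$(1/2)$ variables. Specify a joint distribution by
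\begin{gather*}
S(1)=D,\qquad S(0)=\max(D,A),\qquad Y(1)=A,\qquad Y(0)=A+\tfrac12,\\
E(0)=E(1)=E=\max\{D,\,(1-Z)A+ZB\}.
\end{gather*}
Then $Z$ is independent of $\{S(0),S(1),Y(0),Y(1)\}$ and, separately, of $E$. Assumptions 1--5 and 8--12 all hold if read one at a time; every conditional mean in Assumptions 10 and 12 equals $1/2$. We have $\psi_0=7/6$ and $\psi_{1,\mathrm{ER}}=\psi_{1,\mathrm{PI}}=1/2$. However, $\E(A\mid E=1)=(2/3+1/2)/2=7/12$. Thus $\E\{Y(0)\mid E=1\}=13/12$ and $\E\{Y(1)\mid E=1\}=7/12$, and all three conclusions of Theorem \ref{thm:exposure} fail without \eqref{eq:joint}.

\end{document}
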